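# Inverting Cubature and Quadrature Kalman Filters Can Require Quartic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse filter lets a target estimate what an adversary's tracker believes about it. In state dimension $n$, the inverse cubature, quadrature and cubature-quadrature Kalman filters of Singh, Mishra and Chattopadhyay store only $n(n+2)$ numbers, because they replace the adversary's covariance by a point estimate. We determine the memory that an accurate inverse filter needs. Put $d=n(n+3)/2$ and $D=d(d+3)/2\sim n^4/8$. We consider precise sensors, nonsingular process noise, fewer measurements than states, and nondegenerate trajectories of length $2D$. For an open dense set of $C^2$ models, matching the optimal estimate to leading order takes exactly $D$ real registers with Lipschitz updates. A cubature filter on the adversary's mean and covariance attains this number. The three published filters are suboptimal on these models at every quadrature order. For an explicit time-varying quadratic model, we prove a non-asymptotic lower bound of $\Omega(n^4)$ bits for arbitrary algorithms. A four-state example shows that the published consistency theorem is false as stated.

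## I. Introduction

A target that is tracked by a cognitive radar can watch the radar's actions and try to infer the radar's estimate. Krishnamurthy and Rangaswamy [1] formulated this as Bayesian filtering, by a *defender*, of the belief of an *attacker*. In a linear Gaussian model the attacker's covariance is deterministic, and the inverse filter is a Kalman filter (KF) of the same size as the forward one.

Non-linear versions followed for the extended and unscented KFs [2], [3]. Singh, Mishra and Chattopadhyay [4] treated the cubature KF (CKF) [5], quadrature KF (QKF) [6] and cubature-quadrature KF (CQKF) [7]. Their inverses are called I-CKF, I-QKF and I-CQKF. Here the attacker's covariance depends on measurements that the defender never sees. The inverse filters substitute a point estimate for it and treat that estimate as a known input. Their storage therefore remains quadratic in the state dimension. Theorem 2 of [4] asserts that their reported covariance bounds the true error. The later inverse particle filter [8] absorbs the attacker's covariance into the time dependence of the forward map, and the thesis [9] retains the conservativeness claim.

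One can instead filter the attacker's mean and covariance together. This is implicit in [1], and linearizing the dynamics of a Gaussian belief is standard in motion planning [10], [11]. The storage then becomes quartic. It is not clear that so much is needed: noise enters only the mean, actions reveal only the mean, and the Jacobian of a CKF step has order $n^4$ entries but only $O(n^3)$ free parameters. We know of no earlier memory lower bound for inverse filtering.

Several of our tools have precedents. The efficiency of linearized filters at small noise is classical [12], and recursions for small-noise expansions appear in [13]. Non-existence theorems for exact finite-dimensional filters [14] do not address approximation. Rank arguments come from non-linear control [15] and have recently been applied to approximate quantum filters [16]. Quadratic space bounds are known for streaming linear prediction [17].

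**Contributions:** Our results hold for every symmetric positive sigma-point rule with the correct second moments.

1. For generic models with precise sensors, under conditions C1–C3 below, we prove a lower bound on the error of any filter with $\ell$ bits of memory (Theorem 1). It is matched on compact sets of nondegenerate data. It identifies $D$ as the exact number of registers and shows that the filters of [4] are suboptimal at leading order (Corollary 1). The main step is to show that the special structure of a sigma-point filter permits no reduction in dimension (Proposition 3).
2. For an explicit time-varying model, unlimited memory gives mean-squared error (MSE) at most $4\epsilon^2$, while $\ell$ bits give at least $\frac34\,2^{-192\ell/(n-2)^4}$, at every noise level $\epsilon\le1$ (Theorem 2).
3. In a time-invariant four-state model, the filters of [4] report variance zero for an error of variance $1/4$ (Proposition 4).

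Section II gives the model and Section III the filters. Section IV proves the generic bounds, Section V treats the examples, and Section VI concludes.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb S^n$ for the symmetric $n\times n$ matrices. Weighted moments over sigma points are $\mathsf E$ and $\mathsf{Cov}$, while $\mathbb E$ is a true expectation. The matrix $\sqrt\Sigma$ is the Cholesky factor if $\Sigma\succ0$, and any square root otherwise.

## II. System model

The defender's state $x_k\in\mathbb R^n$, the attacker's measurement $y_k\in\mathbb R^{n_y}$ and the observed action $a_k$ satisfy

$$x_k=f(x_{k-1})+w_{k-1},\qquad y_k=h(x_k)+\epsilon v_k,\qquad a_k=g(\hat x_k)+\epsilon e_k. \tag{1}$$

All noises are independent, $w_k\sim\mathcal N(0,Q)$, and $v_k,e_k$ are standard Gaussian. The attacker's estimate and covariance are $\hat x_k$ and $\Sigma_k$. The defender knows the model and $(\hat x_0,\Sigma_0)$, observes $(x_k,a_k)$, and outputs an estimate $\hat{\hat x}_k$ of $\hat x_k$. The optimal estimate is

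$$x^{\rm opt}_k=\mathbb E[\hat x_k\mid x_{0:k},a_{1:k}].$$

The MSE of any other estimate exceeds the minimum by $\mathbb E|\hat{\hat x}_k-x_k^{\rm opt}|^2$.

Let $\mathcal C$ be the space of $C^2$ maps with bounded first and second derivatives, normed by $|f(0)|+\sup|f'|+\sup|f''|$. Sections III-B and IV use the following conditions.

**C1.** $1\le n_y<n$, $Q\succ0$, $\Sigma_0\succ0$, and $x_0$ is fixed.

**C2.** $f,h,g\in\mathcal C$.

**C3.** $g'(x)\ne0$ for every $x$. For example, $g$ may be the identity.

## III. Inverse Filter Models

### A. Plug-in and lifted filters

A rule $\{(\xi_i,\omega_i)\}_{i\le N}$ is *admissible* if its nodes are distinct, its weights are positive and sum to one, it is invariant under $\xi\mapsto-\xi$, and $\sum_i\omega_i\xi_i\xi_i^T=I$. In dimension $n$ this forces $N\ge2n$. The CKF rule, every CQKF rule, and every QKF rule with at least two points per axis are admissible. All rules below are admissible.

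**Forward filter:** Write $z=(\hat x,\Sigma)\in\mathbb R^n\times\mathbb S^n\cong\mathbb R^d$ and $\Pi z=\hat x$. The time update is

$$L=\sqrt\Sigma,\quad s_i=\hat x+L\xi_i,\quad f_i=f(s_i),\quad \mu=\mathsf Ef_i,\quad S=\mathsf{Cov}(f_i)+Q.$$

The measurement update uses

$$M=\sqrt S,\quad q_i=\mu+M\xi_i,\quad h_i=h(q_i),\quad \beta=\mathsf E\,\xi_ih_i^T,\quad S^y=\mathsf{Cov}(h_i)+\epsilon^2I.$$

With $K=M\beta(S^y)^{-1}$, the new belief is

$$\mathcal T_\epsilon(z,y)=\big(\mu+K(y-\mathsf Eh_i),\ S-KS^yK^T\big).$$

**Lifted inverse filter:** This filter stores a mean $\bar z_k\in\mathbb R^d$ and a covariance $\bar\Sigma^z_k\in\mathbb S^d$, which makes $D$ numbers. It generates sigma points $(z^j,v^j)$ with mean $(\bar z_{k-1},0)$ and covariance $\mathrm{diag}(\bar\Sigma^z_{k-1},I)$. It then computes

$$z^{j*}=\mathcal T_\epsilon(z^j,h(x_k)+\epsilon v^j),\qquad a^{j*}=g(\Pi z^{j*}),$$

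$$\bar K=\mathsf{Cov}(z^*,a^*)\big(\mathsf{Cov}(a^*)+\epsilon^2I\big)^{-1},$$

$$\bar z_k=\mathsf Ez^*+\bar K(a_k-\mathsf Ea^*),\qquad \bar\Sigma^z_k=\mathsf{Cov}(z^*)-\bar K\,\mathsf{Cov}(a^*,z^*).$$

If the covariance block of a point is not positive semidefinite, it is first projected onto that cone. This does not occur in the limit studied below.

**Plug-in inverse filters:** I-CKF, I-QKF and I-CQKF [4] perform these operations on the mean block only, with an $n\times n$ error covariance $\bar\Sigma_k$. Every point is given the same covariance block $\Sigma^*_{k-1}$. The next value $\Sigma_k^*$ is the covariance that the forward filter computes from $(\hat{\hat x}_{k-1},\Sigma^*_{k-1})$.

All inverse filters start at the known belief $z_0$ with zero error covariance.

### B. Tangent filter

The defender can run the noise-free *replica*

$$z^\circ_0=z_0,\qquad z^\circ_k=(\hat x^\circ_k,\Sigma^\circ_k)=\mathcal T_0(z^\circ_{k-1},h(x_k)).$$

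A step is *regular* if $S^y\succ0$ and $\Sigma_k^\circ\succ0$. By a Schur complement, this holds exactly when the vectors $(1,\xi_i,h_i)$ span $\mathbb R^{1+n+n_y}$. Regularity is an open condition. It excludes linear sensors, which appear instead in Section V.

Put $b_k=(a_k-g(\hat x^\circ_k))/\epsilon$. We call $(x_{1:T},b_{1:T})$ *regular data* if all $T$ steps are regular. Along the replica, let

$$A_k=\partial_z\mathcal T_0,\qquad B_k=\partial_y\mathcal T_0=\Pi^TK_k,\qquad C_k=g'(\hat x^\circ_k)\Pi.$$

The *tangent filter* is the KF for $\zeta_k=A_k\zeta_{k-1}+B_kv_k$ and $b_k=C_k\zeta_k+e_k$, with $\zeta_0=0$. Starting from $m_0=0$ and $P_0=0$, it reads

$$\begin{aligned}\tilde P_k&=A_kP_{k-1}A_k^T+B_kB_k^T,& J_k&=(I+\tilde P_kC_k^TC_k)^{-1},\\ P_k&=J_k\tilde P_k,& m_k&=J_kA_km_{k-1}+P_kC_k^Tb_k.\end{aligned} \tag{2}$$

As a function of the data, (2) does not depend on $\epsilon$. For fixed $C_k$ we have the standard identities

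$$\delta P_k=J_k\,\delta\tilde P_k\,J_k^T,\qquad C_kJ_k=(I+C_k\tilde P_kC_k^T)^{-1}C_k. \tag{3}$$

## IV. Performance Analyses

### A. Accuracy and sufficient memory

**Definition 1** (Bit memory). An *$\ell$-bit filter* has a state $\sigma_k$ with at most $2^\ell$ values. It computes $(\sigma_k,\hat{\hat x}_k)$ from $(\sigma_{k-1},x_k,a_k)$ by arbitrary measurable maps. These may depend on $k$, $\epsilon$, the model and an independent random seed. The filter is *assisted* if it also receives $z^\circ_{k-1}$ for free whenever the replica is defined.

**Definition 2** (Real memory). A family of filters indexed by $\epsilon$ *uses $W$ registers* if $(\hat{\hat x}_k-\hat x_k^\circ)/\epsilon\to o_k$ as $\epsilon\to0$, uniformly on compact sets of regular data, where

$$(\sigma_k,o_k)=\Xi_k(\sigma_{k-1},z^\circ_{k-1},x_k,b_k). \tag{4}$$

Here $\sigma_k$ lies in a closed subset of $\mathbb R^W$, $\sigma_0$ is fixed, and $\Xi_k$ is locally Lipschitz.

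The Lipschitz requirement prevents many numbers from being interleaved in the digits of one.

**Proposition 1.** *Assume C1–C2. Fix $T$ and a compact set $\mathcal K$ of regular data. The following hold uniformly on $\mathcal K$, for $k\le T$, as $\epsilon\to0$.*

*(a) $x_k^{\rm opt}=\hat x_k^\circ+\epsilon\Pi m_k+O(\epsilon^2)$. The conditional covariance of $\hat x_k$ is $\epsilon^2\Pi P_k\Pi^T+O(\epsilon^3)$. The density of the data is bounded below by a positive constant.*

*(b) The lifted filter satisfies $\bar z_k=z_k^\circ+\epsilon m_k+O(\epsilon^2)$ and $\bar\Sigma_k^z=\epsilon^2P_k+O(\epsilon^3)$. It therefore uses $D$ registers and is within $O(\epsilon^2)$ of $x_k^{\rm opt}$.*

*(c) Every plug-in filter uses $n(n+2)$ registers.*

*Proof.* (a) Write $v=v_{1:T}$. We claim that, for all $v$ and all small $\epsilon$,

$$|\hat x_k-\hat x_k^\circ-\epsilon\Pi\zeta_k|+|g(\hat x_k)-g(\hat x_k^\circ)-\epsilon C_k\zeta_k|\le c\,\epsilon^2(1+|v|)^{T+3}. \tag{5}$$

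Near a regular step, $\mathcal T_\epsilon(z,y)$ is $C^2$ in $(z,y,\epsilon^2)$. Taylor's theorem gives (5) when $|\epsilon v|\le r_0$, for some $r_0>0$ depending on $\mathcal K$.

For arbitrary $v$, we have $\operatorname{tr}S\le\mathrm{Lip}(f)^2\operatorname{tr}\Sigma+\operatorname{tr}Q$, and the measurement update does not increase the covariance. All covariances up to time $T$ are thus bounded. Since $\epsilon^2KK^T\preceq S$, the gain is $O(1/\epsilon)$, and so $|\hat x_k|\le c\,\epsilon^{-T}(1+|v|)$. When $|\epsilon v|>r_0$ we have $1/\epsilon<|v|/r_0$, and (5) follows.

The standard Gaussian density is bounded and Lipschitz. By (5), the likelihood of $b_{1:k}$ given $(x,v)$ differs from that of the tangent model by $O(\epsilon(1+|v|)^{T+3})$. Integrating over $v$ shows that the density of $b_{1:k}$ given $x$ is within $O(\epsilon)$ of a Gaussian density that is bounded below on $\mathcal K$. Bayes' formula and (5) then show that the first two posterior moments of $(\hat x_k-\hat x^\circ_k)/\epsilon$ are within $O(\epsilon)$ of those of $\Pi\zeta_k$ in the tangent model. Finally, $x_{1:T}$ has a positive continuous density because $Q\succ0$.

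(b) Suppose the claim holds at time $k-1$. Then $z^j=z^\circ_{k-1}+O(\epsilon)$, so

$$z^{j*}=z^\circ_k+A_k(z^j-z^\circ_{k-1})+\epsilon B_kv^j+O(\epsilon^2),\qquad a^{j*}=g(\hat x^\circ_k)+C_k(z^{j*}-z_k^\circ)+O(\epsilon^2).$$

The rule reproduces first and second moments. Hence $\mathsf Ez^*=z_k^\circ+\epsilon A_km_{k-1}+O(\epsilon^2)$, $\mathsf{Cov}(z^*)=\epsilon^2\tilde P_k+O(\epsilon^3)$ and $\bar K=P_kC_k^T+O(\epsilon)$. Substitution gives the claim at time $k$.

(c) The same induction gives (2) with $\tilde P_k$ replaced by $\Pi^T\Pi\tilde P_k\Pi^T\Pi$. The state of that recursion has dimension $d+n(n+1)/2=n(n+2)$. ∎

**Proposition 2.** *Fix a recursion (4) and a compact set $\mathcal K$ of regular data. For every $\ell$, some assisted $\ell$-bit filter outputs $\hat x_k^\circ+\epsilon\,(o_k+O(2^{-\ell/W}))$ on $\mathcal K$. In particular, under C1–C2, some assisted $\ell$-bit filter satisfies*

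$$\max_{k\le T}|\hat{\hat x}_k-x_k^{\rm opt}|=O\big(\epsilon\,2^{-\ell/D}+\epsilon^2\big)\quad\text{on }\mathcal K. \tag{6}$$

*Proof.* The values of $\sigma_k$ on $\mathcal K$ form a compact set, which has a net of at most $2^\ell$ points with mesh $O(2^{-\ell/W})$. Run (4), rounding to the nearest net point after each step. Each step multiplies the previous error by a bounded factor and adds at most the mesh. For (6), apply this to (2) and use Proposition 1(a). ∎

Storing the replica to accuracy $O(\epsilon^2)$ perturbs $b_k$ by only $O(\epsilon)$. Assistance can thus be removed from (6) at a cost of $2d\log_2(1/\epsilon)+O(1)$ bits.

### B. Generic minimality

We now show that, generically, past data can move every coordinate of $(m_k,P_k)$ and future outputs depend on every coordinate.

Consider one noise-free step from a fixed $(z,y)$ with $\Sigma\succ0$. Its *local parameters* are

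$$\vartheta=(f_i,h_i,F_i,H_i,G_i)_{i\le N},\qquad F_i=f'(s_i),\quad H_i=h'(q_i),\quad G_i=f''(s_i).$$

We regard them as free variables. For a variation $\zeta=(\delta\hat x,\delta\Sigma)$, let $\delta L$ be the induced variation of $L$. With $\phi_i=f_i-\mu$, define $E_i:\mathbb R^d\to\mathbb R^n$ and $O_i:\mathbb R^n\to\mathbb R^d$ by

$$E_i\zeta=\delta\hat x+\delta L\,\xi_i,\qquad O_i\eta=\omega_i\big(\eta,\ \eta\phi_i^T+\phi_i\eta^T\big).$$

The $E_i$ have no common nonzero null vector, since the nodes affinely span $\mathbb R^n$. Differentiating the step gives

$$A=UV,\qquad V=\sum_iO_iF_iE_i,$$

where $V$ and $U$ are the Jacobians of the time and measurement updates. Neither $U$, $B$ nor the new belief depends on $F=(F_i)$ or $G=(G_i)$. When $A$ is invertible, let $\theta$ be the first column of $A^{-1}B$.

**Lemma 1.** *Assume C1. For an open dense set of $\vartheta$, the step is regular, $U$ and $V$ are invertible, and for all $i,j$,*

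$$E_jV^{-1}O_i\ne0,\qquad E_i\theta\ne0,\qquad \Pi UO_i\text{ is invertible}. \tag{7}$$

*At such a $\vartheta$ the following hold.*

*(a) Given $\lambda\ne0$, an arbitrarily small change of $F$ makes $\lambda^T\theta\ne0$.*

*(b) Given a $d\times d$ matrix $Y\ne0$, an arbitrarily small change of $F$ makes $E_iYV^{-1}O_i\ne0$ for some $i$.*

*(c) Given $\gamma\in\mathbb R^n\setminus\{0\}$, the linear map $F\mapsto A^T\Pi^T\gamma$ is onto $\mathbb R^d$.*

*Proof.* Since $S\succeq Q\succ0$, every quantity involved is a ratio of real-analytic functions on the whole parameter space. It suffices to satisfy each condition at one point.

Fix $i$. As $n\ge2$, some node differs from $\pm\xi_i$. There is therefore an even function $\chi$ on the nodes with $\chi_i=1$ and $\mathsf E\chi=0$. Take $F_j=I$ and $f_j=L\xi_j-\chi_jL\xi_i$. Then $\mu=0$, $\mathsf E\,\xi_j\phi_j^T=L^T$ and $\phi_i=0$. Hence $V=I$ and $E_jV^{-1}O_i=\omega_iI$.

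Since $N\ge1+n+n_y$, we can choose the $h_j$ so that the step is regular and $\beta$ has full column rank. Add a constant to them so that $\mathsf Eh_j=y$, and take $H_j=0$. In Cholesky coordinates, $U$ is then the derivative of

$$(\mu,M)\mapsto\Big(\mu,\ M\sqrt{I-\beta(S^y)^{-1}\beta^T}\Big).$$

Thus $U$ is invertible, $\Pi U=\Pi$ and $UB=B$. It follows that $\Pi UO_j=\omega_jI$, and that $E_j\theta$ is the nonzero first column of $K$. This proves the first assertion.

Invertibility of $V$ implies that the ranges of the $O_i$ span $\mathbb R^d$.

(a) We have $\delta\theta=-V^{-1}\sum_iO_i\,\delta F_i\,E_i\theta$. By (7), this can be any vector.

(b) Suppose all the matrices $E_iYV^{-1}O_i$ vanish on a neighborhood of $F$. Differentiation in $F_j$ gives

$$(E_iYV^{-1}O_j)\,\delta F_j\,(E_jV^{-1}O_i)=0\quad\text{for all }\delta F_j.$$

By (7), $E_iYV^{-1}O_j=0$ for all $i,j$. The ranges of the $O_j$ span and the $E_i$ have no common null vector, so $Y=0$.

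(c) We have $\gamma^T\Pi A=\sum_i(\gamma^T\Pi UO_i)F_iE_i$, and each row vector in parentheses is nonzero. The rows of the $E_i$ together span $\mathbb R^d$. ∎

From now on, $k_0=d+D$ and $T=2D$. Put $\pi=(m_{k_0},P_{k_0})\in\mathbb R^D$ and $z=z^\circ_{k_0}$, and let $(x',b')$ be the data after time $k_0$. The outputs $(\Pi m_k)_{k_0<k\le T}$ form an affine function of $b'$. Let $\Lambda(\pi;z,x')$ list its coefficients, including the constant terms.

**Proposition 3.** *Fix the forward rule and $g$, and assume C1–C3. For an open dense set of $(f,h)\in\mathcal C\times\mathcal C$, the data $x_{1:T}=0$, $b_{1:T}=0$ are regular, and at these data:*

*(R1) the map $(x_{1:k_0},b_{1:k_0})\mapsto(z,\pi)$ has a surjective derivative;*

*(R2) $P_{k_0}\succ0$ and $\partial_\pi\Lambda$ is injective.*

*Proof.* The relevant Jacobians depend continuously on $(f,h)$, so the conditions are open. For density we make finitely many arbitrarily small perturbations.

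First make $h'(0)$ surjective. The replica and $P_k$ depend on $x_k$ only through the inputs $y_k=h(x_k)$, so ranks may be computed with respect to those inputs.

We treat the time steps in order. A point is *frozen* for $f$ or $h$ if an earlier step evaluates that function there. The origin is also frozen for $h$. Each new perturbation vanishes near the frozen points, so it preserves everything already arranged. We maintain the property that the current points $s_i$ are not frozen for $f$.

Adding a small constant to $f$ near the $s_i$ translates the $q_i$, so we may assume that they are not frozen for $h$. Every nearby $\vartheta$ can now be realized by a small perturbation. To do so, add quadratic polynomials to $f$ and affine functions to $h$, cut off by disjoint bump functions around the $s_i$ and the $q_i$ respectively. Move $\vartheta$ into the set of Lemma 1.

Next add a small constant to all $f_i$, keeping the other local parameters fixed. This translates the next step's sigma points, so they can be made to avoid the frozen points and the current $s_i$. Finally, adjust $(F,G)$ according to the stage below. Every $A_k$ is invertible, so a rank once gained is never lost.

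*Stage 1: reaching the belief ($d$ steps).* Let $\mathcal R_k$ be the range of $\partial z^\circ_k/\partial y_{1:k}$. Then

$$\mathcal R_k=A_k\big(\mathcal R_{k-1}+\operatorname{ran}(A_k^{-1}B_k)\big).$$

If $\mathcal R_{k-1}\ne\mathbb R^d$, Lemma 1(a) puts $\theta$ outside it. Thus $\mathcal R_d=\mathbb R^d$. By (2), $P_k=\tilde P_kJ_k^T$ has the same range as $\tilde P_k$, so its range obeys the same recursion. Hence $P_k\succ0$ for $k\ge d$.

*Stage 2: reaching the error covariance ($d(d+1)/2$ steps).* Write one step of the replica and of (2) as $(z^+,P^+)=\Psi(z,P,y)$. By (3), $\partial_{(z,P)}\Psi$ is block triangular, with invertible diagonal blocks $A$ and $X\mapsto JAXA^TJ^T$.

Suppose the derivative of $(z,P)$ with respect to earlier inputs is not surjective. Choose $(\lambda,X)\ne0$ orthogonal to its range. Stage 1 forces $X\ne0$. The rank increases at this step if

$$\lambda^T\theta+\operatorname{tr}(X\Theta)\ne0, \tag{8}$$

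where $(\theta,\Theta)$ is the first column of $(\partial_{(z,P)}\Psi)^{-1}\partial_y\Psi$.

The Hessians $G_i$ enter the derivative of $\Psi$ only through $\partial_zA$. Changing them by $\Delta G_i$ leaves $\theta$ fixed. It changes the derivative of $A$ in direction $\theta$ by

$$U\sum_iO_iN_iE_i,\qquad N_i=\Delta G_i[E_i\theta,\cdot\,].$$

As $E_i\theta\ne0$, a symmetric bilinear map $\Delta G_i$ can produce any matrix $N_i$. By (2) and (3), $\Theta$ changes by $-(ZP+PZ^T)$, where $Z=V^{-1}\sum_iO_iN_iE_i$. The left side of (8) therefore changes by

$$-2\sum_i\operatorname{tr}\big(E_iPXV^{-1}O_i\,N_i\big).$$

First apply Lemma 1(b) with $Y=PX\ne0$. The left side of (8) is then a nonconstant affine function of $G$, and a small change of $G$ gives (8). At the end of this stage, the derivative of $(z^\circ_k,P_k)$ is surjective.

*Stage 3: reaching the conditional mean ($d$ steps).* By (2),

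$$m_k=J_kA_k\big(m_{k-1}+A_k^{-1}\tilde P_kC_k^Tb_k\big).$$

Suppose $\lambda\ne0$ is orthogonal to the range of $\partial m_{k-1}/\partial b_{1:k-1}$. Let $\gamma^T$ be a nonzero row of $g'(\hat x_k^\circ)$. The rank increases if

$$\lambda^TP_{k-1}A_k^T\Pi^T\gamma+\lambda^TA_k^{-1}B_kB_k^T\Pi^T\gamma\ne0.$$

The two terms are homogeneous in $F$ of degrees $1$ and $-1$. If their sum vanished on a neighborhood, the first would vanish identically. This contradicts Lemma 1(c), since $P_{k-1}\lambda\ne0$. So $\partial m_{k_0}/\partial b$ can be made surjective. Because $(z,P_{k_0})$ does not depend on $b$, (R1) follows.

*Stage 4: observing both ($d(d+1)/2$ steps).* Put $\Phi_k=J_kA_k\cdots J_{k_0+1}A_{k_0+1}$ and $\Phi_{k_0}=I$. For $X\in\mathbb S^d$, consider the linear equations

$$C_k\Phi_kX\Phi_k^TC_k^T=0,\qquad k_0<k\le T. \tag{9}$$

Suppose $X\ne0$ satisfies those before time $k$. Then $X'=\Phi_{k-1}X\Phi_{k-1}^T\ne0$. With $\gamma$ as in Stage 3, Lemma 1(c) shows that $\gamma^T\Pi A_kX'A_k^T\Pi^T\gamma$ is a nonzero polynomial in $F$. A small change makes its value nonzero, and by (3) the equation at time $k$ then fails. The solution space loses a dimension at each step until only $X=0$ remains.

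Now let $(\delta m,X)$ be in the kernel of $\partial_\pi\Lambda$. The coefficient of $b_k$ in $\Pi m_k$ is $\Pi P_kC_k^T$. Multiplying its variation by $g'(\hat x^\circ_k)$ gives (9), so $X=0$. The constant term is $\Pi\Phi_km_{k_0}$, so $C_k\Phi_k\delta m=0$ for all $k$. Then $\delta m\,\delta m^T$ solves (9), and $\delta m=0$. This proves (R2). ∎

### C. Necessary memory

**Theorem 1.** *Assume C1–C3, let $(f,h)$ belong to the open dense set of Proposition 3, and let $T=2D$. There are a compact set $\mathcal K$ of regular data and constants $c_1,c_2,p_0,\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and all $\ell$, every assisted $\ell$-bit filter satisfies*

$$\Pr\Big[(x,b)\in\mathcal K\ \text{ and }\ \max_{k\le T}|\hat{\hat x}_k-x_k^{\rm opt}|\ge c_1\epsilon\,2^{-\ell/D}-c_2\epsilon^2\Big]\ge p_0.$$

*Proof.* By (R1), the data up to time $k_0$ have local $C^1$ coordinates $(\pi,z,\eta)$ near zero. Define $\mathcal K$ by restricting $\pi$ to a small closed ball $\mathcal P$, $(z,\eta,x')$ to a small closed ball, and each coordinate of $b'$ to $[-1,1]$. By (R2), the balls can be chosen so that, for some $c>0$,

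$$|\Lambda(\pi;z,x')-\Lambda(\tilde\pi;z,x')|\ge c\,|\pi-\tilde\pi|\qquad(\pi,\tilde\pi\in\mathcal P). \tag{10}$$

Fix the seed and $(z,\eta,x')$, and put $t=c_12^{-\ell/D}$. Call $(\pi,b')$ *bad* if

$$\max_{k_0<k\le T}\big|(\hat{\hat x}_k-\hat x_k^\circ)/\epsilon-\Pi m_k\big|\ge t.$$

We claim that, for small enough $c_1$, bad pairs occupy at least $1/8$ of the volume.

Suppose not. Then for at least half of $\mathcal P$, at most a quarter of the $b'$ are bad. Among these $\pi$, a set of relative volume at least $2^{-\ell-1}$ in $\mathcal P$ produces the same memory state $\sigma_{k_0}$.

Take $\pi$ and $\tilde\pi$ in this set. For each $b'$, the two histories lead to the same future states, replicas and actions $a_k=g(\hat x_k^\circ)+\epsilon b_k$. The filter's outputs are therefore the same. So the two affine functions described by $\Lambda$ differ by at most $2t$ in each coordinate on at least half of the cube.

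By Fubini's theorem, for each axis some parallel line meets that half in length at least one. The corresponding slopes differ by at most $4t$, and hence the constant terms differ by $O(t)$. By (10), $|\pi-\tilde\pi|=O(t)$. Comparing volumes gives $2^{-\ell-1}\le c't^D=c'c_1^D2^{-\ell}$, with $c'$ independent of $\ell$, $\epsilon$ and the filter. This is false for small $c_1$, which proves the claim.

Integrate over the seed and $(z,\eta,x')$. By Proposition 1(a), the density in these coordinates is bounded below on $\mathcal K$, so bad data have probability at least some $p_0>0$. The expansion of $x_k^{\rm opt}$ in Proposition 1(a) completes the proof. ∎

By (6), the exponent $\ell/D$ is exact.

**Corollary 1.** *In the setting of Theorem 1, every family using $W<D$ registers satisfies, for some $c>0$ and all small $\epsilon$,*

$$\Pr\Big[(x,b)\in\mathcal K\ \text{ and }\ \max_{k\le T}|\hat{\hat x}_k-x_k^{\rm opt}|\ge c\,\epsilon\Big]\ge p_0.$$

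*This includes I-CKF, I-QKF and I-CQKF of every admissible order. Hence $D$ is the least number of registers that gives error $o(\epsilon)$ on compact sets of regular data.*

*Proof.* By Proposition 2, the family is within $O(\epsilon2^{-\ell/W})+o(\epsilon)$ of an assisted $\ell$-bit filter on $\mathcal K$. Fix $\ell$ so large that the first term is below $\frac12c_1\epsilon2^{-\ell/D}$, and apply Theorem 1. The remaining claims follow from Proposition 1(b,c) and $n(n+2)<D$. ∎

**Remark 1** (Size of the gap). The optimal conditional MSE on $\mathcal K$ is $O(\epsilon^2)$, so the loss in Corollary 1 is of leading order. For $n=5$, a plug-in filter stores 35 numbers, whereas $D=230$. The constants in Theorem 1 depend on the model and may be very small. Theorem 2 below has absolute constants.

## V. Analytical examples

Both examples have quadratic dynamics and linear sensors, with $x_0\sim\mathcal N(0,I)$ and $z_0=(0,I)$. They do not use C1–C3. Third central moments vanish under an admissible rule. So for any square root, and any state coordinates $\alpha,\beta,\gamma$,

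$$\mathsf E[\alpha\beta]=\hat\alpha\hat\beta+\Sigma^{\alpha\beta},\qquad \mathsf{Cov}(\alpha\beta,\gamma)=\hat\alpha\,\Sigma^{\beta\gamma}+\hat\beta\,\Sigma^{\alpha\gamma}. \tag{11}$$

The second identity can copy a mean into the covariance, and the first can copy it back.

### A. Failure of consistency

Let $x=(\nu,u,p,\rho)\in\mathbb R^4$, $\epsilon=1$ and $\Gamma>0$. Take

$$f(x)=(0,\ u/2,\ 2\nu u,\ pu),\quad Q=\mathrm{diag}(1,\tfrac34,1,1),\quad h(x)=\nu,\quad g(x)=\Gamma\rho.$$

**Proposition 4.** *In this model the forward MSE is bounded in time. For all admissible forward and inverse rules and all $k\ge3$, the plug-in filter satisfies*

$$\bar\Sigma_k^{\rho\rho}=0,\qquad \mathbb E(\hat\rho_k-\hat{\hat\rho}_k)^2=\tfrac14.$$

*The estimate $a_k/\Gamma$ of $\hat\rho_k$ has MSE $\Gamma^{-2}$.*

*Proof.* After each time update, $\nu$ is uncorrelated with the other coordinates. The measurement thus updates only $\nu$, giving $\hat\nu_k=(\nu_k+v_k)/2$. Induction with (11) gives

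$$\hat u_k=\hat p_k=0,\qquad\Sigma_k^{uu}=1,\qquad\Sigma^{pu}_{k+1}=\hat\nu_k,\qquad\hat\rho_{k+1}=\Sigma_k^{pu}.$$

Both $x_k$ and $\hat x_k$ have bounded second moments.

Every inverse sigma point has $u$-coordinate zero. Its propagated $\rho$-coordinate is therefore $\Sigma^{*pu}_{k-1}$, which is the same for all points. So the reported variance of $\rho$ and the inverse gain both vanish. It follows that $\hat{\hat\nu}_k=\nu_k/2$ and $\hat{\hat\rho}_k=\nu_{k-2}/2$. The error is $v_{k-2}/2$. The last assertion is immediate from (1). ∎

The initial pair is exact and hence consistent, so this contradicts Theorem 2 of [4] as stated. The linear model in that proof has no term for $\Sigma_k-\Sigma_k^*$, which here carries the whole error in $\rho$.

### B. A non-asymptotic quartic bound

We now allow the model to vary with time and $Q$ to be singular.

**Theorem 2.** *Let $n=2r+2$ with $r\ge2$ even, and let $0\le\epsilon\le1$. There is a time-varying model with quadratic dynamics and scalar linear sensor and action, for which the following hold under every admissible forward rule. Let $\mathcal E$ be the MSE $\mathbb E|\hat x_k-\hat{\hat x}_k|^2$ averaged over the last $\kappa=r^2/2$ steps.*

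*(a) A filter storing $\kappa^2+\kappa$ real numbers attains $\mathcal E\le4\epsilon^2$.*

*(b) Every unassisted $\ell$-bit filter has*

$$\mathcal E\ge\tfrac34\,2^{-192\,\ell/(n-2)^4}.$$

*Proof.* **Model.** Let $x=(\nu,\rho,u,p)\in\mathbb R\times\mathbb R\times\mathbb R^r\times\mathbb R^r$. At each step, $\nu$ is replaced by a fresh standard Gaussian. There is no other process noise. The first step does nothing else. Every later step also applies one of the following operations to the previous state, leaving the other coordinates unchanged.

| Operation | State transition | Effect on the forward filter |
|---|---|---|
| Load | $\rho\leftarrow2\nu$ | $\hat\rho\leftarrow y_{k-1}$ |
| Multiply | $\rho\leftarrow(1+\epsilon^2)\kappa^{-1/2}\rho\nu$ | $\hat\rho\leftarrow\kappa^{-1/2}\hat\rho\,y_{k-1}$ |
| Write$(i,j)$ | $p_i\leftarrow p_i+\rho u_j$ | $\Sigma^{p_iu_j}\leftarrow\Sigma^{p_iu_j}+\hat\rho$ |
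| Read$(i,j)$ | $\rho\leftarrow p_iu_j$ | $\hat\rho\leftarrow\Sigma^{p_iu_j}$ |

The sensor is $y_k=\nu_k+v_k$ at a step just before a Load, and $y_k=\nu_k+\epsilon v_k$ otherwise. The forward filter uses the corresponding noise variance.

By (11), every step preserves

$$\hat u=\hat p=0,\qquad\Sigma^{uu}=I,\qquad\Sigma^{\rho u}=0,$$

and leaves $\nu$ uncorrelated with the other coordinates. The last column of the table follows from these identities and (11). No other entry of $\Sigma^{pu}$ changes.

Call the $\kappa$ entries in the first $r/2$ rows of $\Sigma^{pu}$ *sources*, and the other $\kappa$ entries *targets*. The schedule has four phases.

1. For each source, Load and then Write to it.
2. For each target $i$ and source $j$, Read the source, Multiply, and Write to the target.
3. Read each source.
4. Read each target.

The action is $a_k=\hat\rho_k+\epsilon e_k$ in phase 3, and $a_k=\epsilon e_k$ otherwise.

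After phase 1 the sources hold $\varphi=\nu^{\rm load}+v^{\rm load}$, a sum of two independent standard Gaussian vectors in $\mathbb R^\kappa$. After phase 2 the targets hold

$$\psi=\kappa^{-1/2}(\mathsf M+\epsilon\mathsf V)\varphi,$$

where $\mathsf M_{ij}$ and $\mathsf V_{ij}$ are the values of $\nu_k$ and $v_k$ at the Read step for the pair $(i,j)$. In phase 4, $\hat x_k=(\hat\nu_k,\psi_i,0,0)$ for $i=1,\dots,\kappa$ in turn.

**(a)** Store $\mathsf M$ and the vector $\varphi+\epsilon e$ of phase 3 actions. Estimate $\psi$ by $\kappa^{-1/2}\mathsf M(\varphi+\epsilon e)$. The error $\epsilon\kappa^{-1/2}(\mathsf V\varphi-\mathsf Me)$ has variance $3\epsilon^2$ in each coordinate. Estimating $\hat\nu_k$ by $\nu_k/(1+\epsilon^2)$ adds at most $\epsilon^2$.

**(b)** Let $\sigma$ be the memory and $p$ the true state block at the end of phase 2. Let $\mathcal F$ be generated by the seed, $x_0$, all $e_k$, and all $\nu_k$ other than the entries of $\mathsf M$.

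Actions carry no information before phase 3, so $\sigma$ is a function of $(\mathcal F,\mathsf M)$. Later states are functions of $(\mathcal F,p)$, and later actions are functions of $(\mathcal F,v^{\rm load})$. The filter's estimate $\hat\psi$ is thus a function of $(\mathcal F,p,\sigma,v^{\rm load})$.

Put $\tilde{\mathsf M}=\mathsf M-\mathbb E[\mathsf M\mid\mathcal F,p,\sigma]$. The pair $(v^{\rm load},\mathsf V)$ is independent of $(\mathcal F,\mathsf M)$. Comparing $\hat\psi$ with the conditional mean of $\psi$ given $(\mathcal F,p,\sigma,v^{\rm load},\mathsf V)$ gives

$$\kappa\,\mathcal E\ \ge\ \kappa^{-1}\mathbb E|\tilde{\mathsf M}\varphi|^2\ \ge\ \kappa^{-1}\mathbb E|\tilde{\mathsf M}v^{\rm load}|^2\ =\ \kappa^{-1}\mathbb E|\tilde{\mathsf M}|^2 .$$

Given $\mathcal F$, the first $r/2$ entries of $p$ are fixed and the other $r/2$ are affine in $\mathsf M$. So, given $(\mathcal F,p)$, the matrix $\mathsf M$ is standard Gaussian on an affine subspace of dimension at least $\kappa^2-r/2\ge\frac34\kappa^2$.

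The Gaussian rate-distortion bound [18, Ch. 10] states that describing a standard Gaussian vector in $\mathbb R^j$ by one of $2^\ell$ values leaves MSE at least $j\,2^{-2\ell/j}$. This expression increases with $j$. Hence $\mathcal E\ge\frac34\,2^{-3\ell/\kappa^2}$, and $\kappa^2=(n-2)^4/64$. ∎

**Remark 2** (Source of the cost). With $\ell\le(n-2)^4/192$ bits, the MSE stays at least $3/8$ while the optimal MSE tends to zero with $\epsilon$. At $\epsilon=0$, given the defender's trajectory, $\hat x_k$ and $\Sigma_k^{pu}$ are affine in the attacker's noise, so the bound does not come from a non-Gaussian posterior. If $\Sigma_{k-1}$ really were a known input, a memoryless filter would recover $\hat\rho_k$ exactly in phase 4.

## VI. Summary

A sigma-point attacker stores $d=n(n+3)/2$ numbers. For generic models under C1–C3, inverting it to leading order on regular data, in the precise-sensor limit, takes exactly $d(d+3)/2$ registers. The lifted filter attains this number, and no increase in quadrature order repairs the plug-in filters. An explicit time-varying model needs $\Omega(n^4)$ bits to bring the MSE below $3/8$, and a four-state model shows that plug-in covariances need not be consistent. The generic results concern a fixed horizon. We have not proved time-uniform accuracy of the lifted filter.
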